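# Score-Aware Policy Gradient without a Product Form: The Last Action in Each State Is the Minimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-aware gradient estimators (SAGEs) express the gradient of an average reward as a covariance, with no value function. They require the stationary distribution of the Markov decision process (MDP) to be an exponential family whose dependence on the policy is known. We ask how much of its past a learner must remember for this to become true of an arbitrary MDP, and we answer exactly for positive recurrent MDPs with finitely many decision states. It suffices to remember the last action taken in each state. Conversely, under a tabular or generic softmax policy, no finite memory is smaller at any state of any such MDP, even if the mean durations of the actions are the only unknowns. For a controlled walk on a graph, the minimal number of memory states is the number of spanning trees. The resulting SAGE has no tuning parameter, and its mean-square error is linear in the mixing time. For slowly mixing chains, this error is minimax optimal.

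## 1 Introduction

Policy-gradient methods for average-reward reinforcement learning (RL) must attribute rewards to actions that were taken long before. They usually do so with a value function, or with a running sum of past scores that has to be discounted or reset.

Comte, Jonckheere, Sanders and Senen-Cerda (2025) avoid both devices when the stationary distribution under the policy parameter $\theta$ has the product form
$$p(s|\theta)=\frac{\Phi(s)}{Z(\theta)}\prod_{i=1}^d\rho_i(\theta)^{x_i(s)}. \tag{1}$$
Their estimator uses $x$ and the Jacobian of $\log\rho$, while $\Phi$ and $Z$ may be unknown. They point out that any finite MDP satisfies (1) with $\rho_i(\theta)=p(s_i|\theta)$, and that this is of no use because such a $\rho$ cannot be evaluated. The substance of (1) is therefore that $\rho$ and $x$ *do not depend on the unknown model*.

In a footnote, they also mention queueing models that take the form (1) only after the state descriptor is enlarged. This suggests a question. *Which MDPs satisfy (1), with model-independent $\rho$ and $x$, once the learner appends a finite memory to the state, and how large must that memory be?*

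We obtain three results:

- Every positive recurrent MDP with finitely many decision states has such a memory, namely the table of the last action taken in each state (Theorem 1).
- This table is minimal, MDP by MDP and state by state (Theorem 2). This is our main result.
- The associated SAGE has mean-square error linear in the mixing time, with a matching lower bound (Theorem 5 and Proposition 7).

### 1.1 The Last-Action Lift

Consider a machine that is either up or down. While it is up, action $a$ makes it fail with an unknown probability $\lambda_a$. While it is down, it is repaired with probability $\mu$. The ratio
$$\frac{p(\text{down}|\theta)}{p(\text{up}|\theta)}=\sum_a\frac{\lambda_a}{\mu}\,\pi(a|\text{up},\theta)$$
is not the product of an unknown constant and a known function of $\theta$. Each of its terms is such a product, however. We recover (1) by splitting the state "down" according to the action that caused the failure.

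Section 4 shows that this works in general. For a softmax policy with features $\xi$, it yields the stationary identity
$$\nabla J(\theta)=\mathrm{Cov}\Big[\text{reward},\ \sum_s\xi(s,\text{last action taken in }s)\Big],$$
where $J$ is the average reward.

### 1.2 Minimality of the Memory

The table can take exponentially many values, so one may hope for a better encoding. Section 5 shows that there is none. The minimal number of memory states above a state $u$ is the number of ways to fix one action in each other state so that $u$ remains reachable from everywhere.

The obstacle to a lower bound is the partition function. It is an arbitrary function of both the model and the policy, so the rank of the table of values of $p$ says nothing directly. We overcome this by reducing the problem to one about multiples of a polynomial.

### 1.3 Performance Guarantees

Let $\tau$ be the mixing time and $B$ a bound on the sum of the stored scores. Section 6 shows that $T$ samples, from any initial condition, give a root-mean-square error of at most $72B\sqrt{\tau/T}$. When $\tau$ is at least of order $B^2$, no estimator has a better worst-case rate, even on birth-and-death models known to satisfy (1).

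## 2 Related Works

### 2.1 Product Forms and Spanning Trees

Gradient methods that exploit a product form were developed by Sanders et al. (2012) and Comte et al. (2025). Comte and Moyal (2025) extended them to quasi-reversible queues under balanced control. Comte and Grosof (2025) give graph conditions under which a stationary distribution factorizes for all transition rates, with factors that may depend on those rates. We know of no earlier lower bound on the state augmentation needed to obtain (1).

The last exits of a Markov chain from its states form a spanning tree with a product-form stationary law (Anantharam and Tsoucas, 1989; Broder, 1989; Aldous, 1990). Chan et al. (2021) develop this idea for walks with local memory. The measure in Theorem 1 is this classical measure, with edges labeled by actions and their endpoints summed out. Our contribution there is to see that it supplies the inputs of a SAGE without any knowledge of the model. Theorem 2 is a converse to the tree construction and appears to be new.

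One step of its proof, Lemma 9, adapts the leading-diagonal and sparsity arguments for multiples of polynomials in Forbes et al. (2021).

### 2.2 Gradient Estimation in General MDPs

Regenerative estimators accumulate scores since the last visit to a fixed state (Glynn, 1987; Marbach and Tsitsiklis, 2001), so their trace is unbounded. Discounted traces (Baxter and Bartlett, 2001) are biased, and the discount must be tuned to the mixing time. Further simulation estimators are given by Glynn and Olvera-Cravioto (2019) and Wang and Rhee (2026). The trace used here is both bounded and exact in stationarity.

Overwriting the record of a state at each visit resembles the replacing traces of Singh and Sutton (1996) and the per-state automata of Wheeler and Narendra (1986). Bounds on stationary sensitivities in terms of the number of perturbed states are due to O'Cinneide (1993) and Owen and Horowitz (2023). Theorem 5 is a statistical counterpart of these bounds.

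## 3 Problem Formulation

### 3.1 Basic Notation

We write $|\cdot|$ for the Euclidean norm or the cardinality, and $\|X\|_2=\mathbb E[|X|^2]^{1/2}$. The componentwise product of two vectors is $q\circ y$, and $q^\alpha=\prod_iq_i^{\alpha_i}$. A subset of $\mathbb R^k$ is *Zariski dense* if no nonzero polynomial vanishes on all of it. A polynomial is *multilinear* if it has degree at most one in each variable.

### 3.2 Markov Decision Process (MDP)

The state space $\mathcal S$ is countable, and each state $s$ has a finite action set $\mathcal A_s$. At time $t$, the agent draws $A_t\sim\pi(\cdot|S_t,\theta)$, earns $R_{t+1}=r(S_t,A_t)$, and moves to $S_{t+1}\sim P(\cdot|S_t,A_t)$. The probabilities $\pi(a|s,\theta)$ are positive and differentiable in $\theta$, which ranges over an open set $\Omega\subseteq\mathbb R^n$. The main example is the softmax policy
$$\pi(a|s,\theta)\propto e^{\theta^\intercal\xi(s,a)},\qquad\theta\in\mathbb R^n. \tag{2}$$
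We write $\psi(s,a)=\nabla\log\pi(a|s,\theta)$ for the score.

**Assumption 1.** There is a finite nonempty set $\mathcal C\subseteq\mathcal S$ of *decision states* such that $|\mathcal A_s|=1$ for $s\notin\mathcal C$. For each $\theta\in\Omega$, the chain $(S_t)$ is irreducible and positive recurrent, and the reward is integrable in stationarity.

This covers all finite irreducible MDPs. It also covers queueing networks in which a fixed stabilizing rule is applied outside a finite set (Liu et al., 2022; Wang, Zhang and Ying, 2026). We denote the stationary distribution by $p(\cdot|\theta)$ and the average reward by $J(\theta)$. We let $\mathcal E=\{(s,a):s\in\mathcal C,\ a\in\mathcal A_s\}$.

### 3.3 Product-Form Lifts

A *memory* consists of a finite set $\mathcal M_u$ for each $u\in\mathcal S$, and of a possibly randomized rule that produces $M_{t+1}\in\mathcal M_{S_{t+1}}$ from $(M_t,S_t,A_t,S_{t+1})$. It has no influence on the actions.

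**Definition.** A memory is a *product-form lift* for a class $\mathcal P$ of kernels if there are functions $\rho:\Omega\to\mathbb R^d_{>0}$ and $x$ such that, for all $P\in\mathcal P$ and $\theta\in\Omega$, the chain $(S_t,M_t)$ has a stationary distribution
$$\bar p_P(u,m|\theta)=\frac{\Phi_P(u,m)}{Z_P(\theta)}\prod_{i=1}^d\rho_i(\theta)^{x_i(u,m)}. \tag{3}$$
Here $\Phi_P\ge0$ and $Z_P>0$ may depend on $P$, but $\rho$ and $x$ may not.

On the support of $\Phi_P$, this is Assumption 3 of Comte et al. (2025) for the enlarged state, with inputs that are available to a learner who knows only $\mathcal P$.

## 4 The Last-Action Lift

### 4.1 Product Form and Gradient Formula

A *table* is an element $f$ of the finite set $\prod_s\mathcal A_s$, that is, a deterministic policy. Starting from an arbitrary table $F_{-1}$, define
$$F_t(S_t)=A_t,\qquad F_t(s)=F_{t-1}(s)\quad\text{for }s\ne S_t.$$
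The *last-action memory* $M_t$ is the restriction of $F_{t-1}$ to $\mathcal S\setminus\{S_t\}$. It is also the restriction of $F_t$ to that set.

We call $m\in\prod_{s\ne u}\mathcal A_s$ *proper for $u$* if, when the actions $m(s)$ are used, $u$ is reached with positive probability from every state. Let $\mathcal D_u$ be the set of such $m$.

**Theorem 1.** *Suppose that Assumption 1 holds. There are weights $w_u(f)\ge0$, which depend neither on $\theta$ nor on $f(u)$, such that the unique stationary distribution of $(S_t,F_t)$ is*
$$\mathbb P[S=u,F=f]=\frac{w_u(f)}{Z(\theta)}\prod_{s\in\mathcal C}\pi(f(s)|s,\theta). \tag{4}$$
*Moreover:*

1. *The last-action memory satisfies (3) with $\rho_{s,a}(\theta)=\pi(a|s,\theta)$ and $x_{s,a}(u,m)=\mathbb 1[s\ne u,\ m(s)=a]$, for $(s,a)\in\mathcal E$. Its support above $u$ is $\mathcal D_u$.*
2. *With $R=r(S,F(S))$ and $X=\sum_{s\in\mathcal C}\psi(s,F(s))$,*
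$$\nabla J(\theta)=\mathrm{Cov}[R,X]. \tag{5}$$

**Proof.** We use the Markov chain tree theorem (Anantharam and Tsoucas, 1989). For a finite stochastic matrix $K$, let $w_u$ be the sum, over spanning trees oriented toward $u$, of the product of the entries of $K$ along the edges. Then $wK=w$. The usual statement is for irreducible $K$, and the general case follows by continuity.

Suppose that action $a$ is taken in $c\in\mathcal C$. Let $\hat P(c'|c,a)$ be the probability that the next state visited in $\mathcal C$ is $c'$. For $u\notin\mathcal C$, let $\nu(u|c,a)$ be the expected number of visits to $u$ in the meantime. Neither quantity depends on $\theta$, and $\sum_u\nu(u|c,a)<\infty$ by positive recurrence.

For a table $f$, let $(w_c(f))_{c\in\mathcal C}$ be the tree sums of the matrix $(c,c')\mapsto\hat P(c'|c,f(c))$, and set
$$w_u(f)=\sum_{c\in\mathcal C}w_c(f)\,\nu(u|c,f(c)),\qquad u\notin\mathcal C. \tag{6}$$
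These weights have two properties.

(a) *The measure $w(f)$ is invariant for the kernel $P_f(u,v)=P(v|u,f(u))$.* Indeed, the quantity
$$P_f(c,v)+\sum_{u\notin\mathcal C}\nu(u|c,f(c))P_f(u,v)$$
equals $\hat P(v|c,f(c))$ if $v\in\mathcal C$ and $\nu(v|c,f(c))$ otherwise. Multiply by $w_c(f)$ and sum over $c$.

(b) *The weight $w_u(f)$ does not depend on $f(u)$.* For $u\in\mathcal C$, this holds because a tree has no edge leaving its root. Other states have a single action.

A transition of $(S_t,F_t)$ has two stages. First the state moves according to $P_{F_t}$, which preserves (4) by (a). Then the entry of the table at the new state is redrawn from $\pi$, which preserves (4) by (b). The constant $Z(\theta)$ is finite. It is positive because averaging $w_c(f)$ over independent entries $f(s)\sim\pi(\cdot|s,\theta)$ gives a tree sum of an irreducible matrix.

For uniqueness, extend any stationary version of the chain to $t\in\mathbb Z$. Every decision state is visited before time $0$. Hence $F_0$ is a function of the state–action trajectory, whose stationary law is unique.

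Summing (4) over $f(u)$ gives (3). For $u\in\mathcal C$, a tree of positive weight exists exactly when $u$ is reachable under $f$ from all decision states, hence from all states. For $u\notin\mathcal C$, a positive term in (6) shows that $u$ is reachable from all states. Conversely, if it is, take a path from $u$ to $\mathcal C$ and back to $u$. The last decision state on this path gives a positive term in (6). This proves part 1.

Finally, (4) expresses $J(\theta)$ as a ratio of two finite linear combinations of the products $\prod_s\pi(f(s)|s,\theta)$. Differentiating this ratio gives (5). ∎

Under the softmax policy (2), the denominators of $\pi$ are the same for all tables. Thus (4) is a *canonical* exponential family of dimension $n$:
$$\mathbb P[S=u,F=f]\propto w_u(f)\,e^{\theta^\intercal\Xi(f)},\qquad\Xi(f)=\sum_{s\in\mathcal C}\xi(s,f(s)). \tag{7}$$

### 4.2 SAGE-Based Policy-Gradient Algorithm

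Let $X_t=\sum_{s\in\mathcal C}\psi(s,F_t(s))$. From a batch of $T$ steps, we estimate (5) by the sample covariance
$$H=\frac1T\sum_{t=0}^{T-1}(R_{t+1}-\overline R)X_t,\qquad\overline R=\frac1T\sum_{t=0}^{T-1}R_{t+1}. \tag{8}$$
The initial table is overwritten in finite time, so $H\to\nabla J(\theta)$ almost surely by the ergodic theorem. Adding a constant to all the $X_t$ leaves $H$ unchanged. The following implementation therefore never has to sweep the table.

**Algorithm 1.** In each epoch $j=0,1,\dots$, set $X\leftarrow0$ and proceed as follows.

1. For $T$ steps, draw $A_t\sim\pi(\cdot|S_t,\Theta_j)$, update $X\leftarrow X+\psi(S_t,A_t)-\psi(S_t,F(S_t))$, set $F(S_t)\leftarrow A_t$, and record $(X,R_{t+1})$.
2. Compute $H_j$ by (8) and set $\Theta_{j+1}=\Theta_j+\alpha H_j$.

The state and the table carry over from one epoch to the next.

## 5 A Minimality Result

### 5.1 Assumptions Pertaining to Minimality

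If the kernel is known, then (1) holds without memory, so some uncertainty is necessary. We allow very little. Fix any kernel $P$ satisfying Assumption 1, and reveal it to the learner. For $q\in(0,1)^{\mathcal E}$, let
$$P_q(s'|s,a)=q_{s,a}P(s'|s,a)+(1-q_{s,a})\mathbb 1[s'=s],\qquad(s,a)\in\mathcal E,$$
and let $P_q=P$ outside $\mathcal C$. The learner knows where each action leads, but not how fast.

The parametrization must also be able to vary the policy.

**Assumption 2.** The following set is Zariski dense in $\mathbb R^{\mathcal E}$:
$$\mathcal Y=\big\{(c_s\pi(a|s,\theta))_{(s,a)\in\mathcal E}:c\in\mathbb R_{>0}^{\mathcal C},\ \theta\in\Omega\big\}.$$

For the softmax policy, fix a reference action $a_s$ in each decision state. Assumption 2 holds if the vectors $\xi(s,a)-\xi(s,a_s)$, $a\ne a_s$, are linearly independent over $\mathbb Q$. Indeed, after absorbing the denominators of $\pi$ into $c$, distinct monomials restrict to distinct exponential functions of $(\log c,\theta)$, and these are linearly independent. The assumption thus holds for tabular features. It also holds for almost every feature map, even when $n=1$.

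### 5.2 Minimality Results

**Theorem 2 (Minimal Memory).** *Suppose that Assumptions 1 and 2 hold, and let $\mathcal Q\subseteq(0,1)^{\mathcal E}$ be any nonempty open set. Every product-form lift for $\{P_q:q\in\mathcal Q\}$ satisfies*
$$|\mathcal M_u|\ge|\mathcal D_u|\qquad\text{for every }u\in\mathcal S.$$
*The last-action memory, restricted to its support, attains all these bounds simultaneously.*

The proof is outlined in Section 5.4 and given in Appendix A. It places no restriction on the dimension $d$, and it needs no regularity of $\Phi$, $Z$ or $\rho$.

The lower bound also applies to any larger class of kernels. In particular, for the class of all irreducible MDPs with $N$ states and $K$ actions per state, the minimum is exactly $K^{N-1}$ memory states above each state.

It is essential that the memory be finite at the other states too. Consider the memory that counts the occurrences of each pair in $\mathcal E$ since the last visit to a fixed state $s^\star$. By the cycle formula for stationary distributions, it satisfies (3), and it takes a single value above $s^\star$. In general it takes infinitely many values elsewhere. Its SAGE is the regenerative estimator.

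**Corollary 3 (Spanning Trees).** *Let $\mathcal S$ be the vertex set of a finite, strongly connected digraph without loops, with $|\mathcal S|\ge2$. An action selects an outgoing edge $e$, which is crossed with an unknown probability $q_e$; otherwise the state does not change. Under Assumption 2, the minimal number of memory states above $u$ is the number of spanning trees oriented toward $u$. No memory is needed if and only if each ordered pair of vertices is joined by exactly one simple directed path.*

**Proof.** A choice of edges is proper for $u$ exactly when it forms a spanning tree oriented toward $u$. Every simple path to $u$ extends to such a tree, and a tree is the union of its paths to the root. The tree is therefore unique if and only if all these paths are. ∎

### 5.3 Approximate Product Forms

Exponential size is unavoidable even if a large error is tolerated. The next result is proved in Appendix B.

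**Proposition 4.** *For each $k\ge1$, there is a class $\mathcal P$ of irreducible MDPs, with $2k+2$ states, two actions and a tabular softmax policy, that has the following property. Suppose that for all $P\in\mathcal P$ and all $\theta$, the stationary distribution is within total variation distance $1/4$ of the state marginal of a distribution of the form (3), with $\rho$ and $x$ independent of $P$. Then $\sum_u|\mathcal M_u|\ge2^{k/2}$.*

### 5.4 Proof Outline for Theorem 2

*Step 1: Elimination of the partition function.* By Theorem 1, the stationary probability of $u$ under $P_q$ is proportional to $W_u(q\circ\pi)$, where $W_u$ is multilinear and has $|\mathcal D_u|$ monomials. A lift provides a second set of weights $K_u$, each a sum of $|\mathcal M_u|$ products of a function of the model and a function of the policy. Hence $K_uW_v=K_vW_u$.

*Step 2: Reduction to polynomials.* These equations are linear in each of the two families of factors. This lets us replace the factors by polynomials without increasing their number.

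*Step 3: Divisibility.* The polynomial $W_v$ does not involve the actions of state $v$. The $W_v$ are therefore coprime, and $W_u$ divides $K_u$.

*Step 4: Rank of a multiple.* The coefficient matrix of any nonzero multiple of $W_u(q\circ y)$ contains an invertible triangular submatrix of size at least $|\mathcal D_u|$.

## 6 Performance Guarantees

### 6.1 Estimation Error and Sample Complexity

In this section, rewards lie in $[0,1]$. Let $P_\theta$ be the kernel of $(S_t)$, and define
$$\tau=\min\Big\{t\ge1:\sup_{s,s'}\|P_\theta^t(s,\cdot)-P_\theta^t(s',\cdot)\|_{\rm TV}\le\tfrac12\Big\},\qquad B=\max_f\Big|\sum_{s\in\mathcal C}\psi(s,f(s))\Big|.$$
The lifted chain can mix far more slowly than $(S_t)$, because an entry of the table changes only when its state is visited. This slowdown does not affect the estimator.

**Theorem 5.** *Suppose that Assumption 1 holds and that $\tau<\infty$. For every initial state, every initial table and every $T\ge1$, the estimator (8) satisfies*
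$$\|H-\nabla J(\theta)\|_2\le72\,B\sqrt{\tau/T}.$$

The proof is in Appendix C. The theorem can be applied to one coordinate of $\theta$ at a time, and for a tabular softmax policy this gives $B\le1$. Each partial derivative is then estimated at the rate $\sqrt{\tau/T}$, whatever the number of states.

**Corollary 6 (Sample Complexity).** *Suppose that Assumption 1 holds for the softmax policy (2), and that $\tau\le\bar\tau$ for all $\theta$. Let $D>0$ bound the diameter of the range of $\Xi$. With $\alpha=D^{-2}$, Algorithm 1 satisfies, for every $k\ge1$,*
$$\frac1k\sum_{j<k}\mathbb E|\nabla J(\Theta_j)|^2\le\frac{2D^2}{k}+\frac{72^2D^2\bar\tau}{T}.$$
*For $\epsilon\le D$, the right-hand side can be made at most $\epsilon^2$ with $kT=O(D^4\bar\tau\epsilon^{-4})$ samples.*

**Proof.** We have $B\le D$. By (7), the Hessian of $J$ is $\mathbb E[(R-J)(\Xi-\mathbb E\Xi)(\Xi-\mathbb E\Xi)^\intercal]$, whose operator norm is at most $D^2$. Taylor's formula gives
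$$J(\Theta_{j+1})-J(\Theta_j)\ge\frac\alpha2\big(|\nabla J(\Theta_j)|^2-|H_j-\nabla J(\Theta_j)|^2\big).$$
Sum over $j$, use $0\le J\le1$, and apply Theorem 5 conditionally on the past in each epoch. ∎

For comparison, the multilevel actor–critic of Suttle et al. (2023) uses $\tilde O(\bar\tau^2\epsilon^{-4})$ samples and incurs an approximation error from its critic. Our bound instead involves $D$, which can be of order $|\mathcal C|$. It is most useful when mixing is slow and decision states are few.

### 6.2 Lower Bound

**Proposition 7.** *Let $\ell\ge k\ge1$ be integers, let $\bar\tau=64k\ell$, and let $T\ge\bar\tau$. There are two birth-and-death MDPs on $\{0,\dots,k\}$, with the same rewards and the same one-parameter softmax policy, such that:*

1. *both satisfy (1) with $\rho(\theta)=e^\theta$ and $x(s)=s$;*
2. *at $\theta=0$, both have $\tau\le\bar\tau$ and $B=(k+1)/2$;*
3. *any estimator of $J'(0)$ based on $T$ steps under $\theta=0$, started in state $0$, has root-mean-square error at least $B\sqrt{\bar\tau/T}/1400$ in one of the two.*

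The proof is in Appendix D. In this regime, knowing a product form in advance does not improve the worst-case rate.

## 7 Examples

### 7.1 Admission Control without a Product Form

Consider a queueing network with a finite state space, observed at arrival times, and suppose that the observed chain is irreducible. It may have blocking, priorities or breakdowns. A job that finds state $s$ is admitted with probability $1/(1+e^{-\theta_{\iota(s)}})$, where $\iota$ is any index map. By (7),
$$\frac{\partial J}{\partial\theta_i}=\mathrm{Cov}\big[R,\ \#\{s:\iota(s)=i,\text{ the last job that found state }s\text{ was admitted}\}\big].$$
The learner stores one bit per state and needs no model of the network.

### 7.2 Controlled Walks on Graphs

Corollary 3 gives the following values for graphs with $N$ vertices. The last two follow from the spanning-tree asymptotics of Burton and Pemantle (1993) and from Cayley's formula.

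| Transition graph | Minimal number of memory states above each state |
|---|---|
| Bidirected tree, such as a birth-and-death chain | $1$ |
| One-way cycle | $1$ |
| Bidirected cycle | $N$ |
| Bidirected square grid | $e^{(1.166\ldots+o(1))N}$ |
| Complete digraph | $N^{N-2}$ |

These values are consistent with the classical product forms on grids. Those rely on relations among the rates and on restricted policy classes, both of which Section 5.1 excludes.

## 8 Conclusion

The structural assumption behind SAGEs can be met in every positive recurrent MDP with finitely many decision states, and Theorem 2 gives its exact cost in memory. The same construction yields a bounded eligibility trace that is exact in stationarity and has an optimal worst-case error for slowly mixing chains.

The lift does not replace a native product form on a very large state space, such as that of the Ising model, where the table is too large to store. We have also not determined the minimal memory when Assumption 2 fails, for instance when many states share exactly the same features. In that case, Theorem 1 gives only an upper bound.

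## Appendix A. Proof of Theorem 2

### A.1 Preliminaries

**Lemma 8.** *Let $\mathcal Z\subseteq\mathbb R^k$ be Zariski dense. Let $\mathbf A(z)$ be a matrix with polynomial entries, finitely many columns and any set of rows. Suppose that $b(z)\in\ker\mathbf A(z)$ for each $z\in\mathcal Z$. Then there are a point $z_0\in\mathcal Z$ and a polynomial vector $\tilde b$ such that $\mathbf A\tilde b=0$ identically and $\tilde b(z_0)=b(z_0)$.*

**Proof.** Let $\varrho$ be the rank of $\mathbf A$ over the field $\mathbb R(z)$. Let $\Delta$ be a nonzero $\varrho\times\varrho$ minor, with $\Delta=1$ if $\varrho=0$. Choose $z_0\in\mathcal Z$ with $\Delta(z_0)\ne0$.

Fix the coordinates outside the columns of this minor at their values in $b(z_0)$. Solve the $\varrho$ rows of the minor for the other coordinates by Cramer's rule. The resulting rational vector is annihilated by every row, since every row is an $\mathbb R(z)$-linear combination of these $\varrho$ rows. It equals $b(z_0)$ at $z_0$, because the solution there is unique. Multiplying it by $\Delta/\Delta(z_0)$ gives $\tilde b$. ∎

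**Lemma 9.** *Let $W$ be a multilinear polynomial with $k\ge1$ monomials, and let $L(q,y)$ be a nonzero polynomial. If*
$$L(q,y)W(q\circ y)=\sum_{i=1}^{\varrho}\phi_i(q)g_i(y)$$
*for polynomials $\phi_i$ and $g_i$, then $\varrho\ge k$.*

**Proof.** Write the product as $\sum_{\alpha,\beta}K_{\alpha\beta}q^\alpha y^\beta$. The matrix $(K_{\alpha\beta})$ has rank at most $\varrho$.

Give $q^\alpha y^\beta$ the vector degree $\alpha-\beta$, and order integer vectors lexicographically. Let $\gamma$ be the largest degree occurring in $L$, with positive and negative parts $\gamma^+$ and $\gamma^-$. The part of $L$ of degree $\gamma$ is $q^{\gamma^+}y^{\gamma^-}L_0(q\circ y)$ for some polynomial $L_0\ne0$. Every monomial of $W(q\circ y)$ has degree zero. Hence the product has no term of degree above $\gamma$, and its part of degree $\gamma$ is
$$q^{\gamma^+}y^{\gamma^-}(L_0W)(q\circ y).$$

Let $e_1<\dots<e_{k'}$ be the exponents occurring in $L_0W$. Consider the submatrix of $(K_{\alpha\beta})$ with rows $\gamma^++e_i$ and columns $\gamma^-+e_j$. Its $(i,j)$ entry belongs to a monomial of degree $\gamma+e_i-e_j$, so it vanishes if $i>j$. Its diagonal entries are the nonzero coefficients of $L_0W$. The submatrix is invertible, and thus $\varrho\ge k'$.

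It remains to show that $k'\ge k$. Each exponent $e$ of $W$ is a vertex of the unit cube, so some linear form is maximized over the exponents of $W$ only at $e$. Perturb this form so that it also has a unique maximizer $e'$ among the exponents of $L_0$. Then $e+e'$ has exactly one decomposition as an exponent of $W$ plus an exponent of $L_0$. It follows that $e+e'$ occurs in $L_0W$ and that the map $e\mapsto e+e'$ is injective. ∎

### A.2 Proof of Theorem 2

Each $P_q$ satisfies Assumption 1 and has the same sets $\mathcal D_u$ as $P$. The support of a stationary distribution is closed under the dynamics. By Theorem 1, the last-action memory is therefore a product-form lift with $\mathcal M_u=\mathcal D_u$.

Now consider any product-form lift, and fix $u\in\mathcal S$.

*Step 1.* Replacing $P$ by $P_q$ multiplies $\nu(\cdot|c,a)$ and the off-diagonal entries of $\hat P(\cdot|c,a)$ by $q_{c,a}$. It thus multiplies $w_v(f)$ by $\prod_{s\in\mathcal C\setminus\{v\}}q_{s,f(s)}$, for every $v\in\mathcal S$. By Theorem 1, the stationary distribution $p_q(v|\theta)$ is proportional, as a function of $v$, to $W_v(q\circ\pi(\theta))$. Here $\pi(\theta)=(\pi(a|s,\theta))_{(s,a)\in\mathcal E}$ and
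$$W_v(z)=\sum_{m\in\mathcal D_v}w_v(m)\prod_{s\in\mathcal C\setminus\{v\}}z_{s,m(s)}.$$
This polynomial is nonzero and multilinear, and it has exactly $|\mathcal D_v|$ monomials.

For each $y\in\mathcal Y$, choose one representation $y_{s,a}=c_s\pi(a|s,\theta)$. For $v\in\mathcal C\cup\{u\}$ and $m\in\mathcal M_v$, set
$$\phi_{v,m}(q)=\Phi_{P_q}(v,m),\qquad g_{v,m}(y)=\rho(\theta)^{x(v,m)}\prod_{s\in\mathcal C\setminus\{v\}}c_s,$$
and let $K_v(q,y)=\sum_{m\in\mathcal M_v}\phi_{v,m}(q)g_{v,m}(y)$.

The state marginal of (3) is $p_q$. Together with the definition of $W_v$, this gives
$$K_v(q,y)=Z_{P_q}(\theta)\,p_q(v|\theta)\prod_{s\in\mathcal C\setminus\{v\}}c_s,\qquad W_v(q\circ y)=W_v(q\circ\pi(\theta))\prod_{s\in\mathcal C\setminus\{v\}}c_s.$$
Consequently, on $\mathcal Q\times\mathcal Y$ we have $K_u>0$ and
$$K_u(q,y)\,W_v(q\circ y)=K_v(q,y)\,W_u(q\circ y),\qquad v\in\mathcal C. \tag{9}$$

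*Step 2.* Regard (9) as a homogeneous linear system for the finite vector $\phi(q)$, with one row for each $(v,y)\in\mathcal C\times\mathcal Y$. Its entries are polynomials in $q$, and the open set $\mathcal Q$ is Zariski dense. By Lemma 8, we may replace $\phi$ by a polynomial vector that agrees with it at some $q_0\in\mathcal Q$, in such a way that (9) holds on $\mathbb R^{\mathcal E}\times\mathcal Y$.

Next, regard (9) as a system for $g(y)$, with one row for each $(v,q)\in\mathcal C\times\mathbb R^{\mathcal E}$. Its entries are polynomials in $y$. By Assumption 2 and Lemma 8, we may replace $g$ by a polynomial solution that agrees with it at some $y_0\in\mathcal Y$.

After both replacements, (9) is an identity in $\mathbb R[q,y]$. The value $K_u(q_0,y_0)>0$ has not changed, so $K_u\ne0$.

*Step 3.* For $v\in\mathcal C$, the nonzero polynomial $W_v(q\circ y)$ involves none of the variables $q_{v,a}$ and $y_{v,a}$. The same is true of its divisors. A common divisor of all these polynomials thus involves no variable, so their greatest common divisor is $1$.

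By (9), $W_u(q\circ y)$ divides $K_u(q,y)W_v(q\circ y)$ for every $v\in\mathcal C$. Since $\mathbb R[q,y]$ has unique factorization, it divides $K_u$.

*Step 4.* The polynomial $K_u$ is a nonzero multiple of $W_u(q\circ y)$, and it is a sum of $|\mathcal M_u|$ products $\phi_{u,m}(q)g_{u,m}(y)$. Lemma 9 gives $|\mathcal M_u|\ge|\mathcal D_u|$. ∎

## Appendix B. Proof of Proposition 4

We use the following theorem of Forster (2002): a real matrix whose entries have the strict signs of an $N\times N$ Hadamard matrix has rank at least $\sqrt N$.

Let $\mathcal S=\{0,\dots,k\}\times\{0,1\}$, with actions $0$ and $1$. Choose $\epsilon>0$ such that $(1-\epsilon)^{2k+1}>3/4$. For each $\sigma\in\{0,1\}^k$, define a kernel as follows.

- At each step, a restart occurs independently with probability $\epsilon$. It leads to $(0,0)$ with probability $1-\epsilon$, and to a uniformly chosen state otherwise.
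- If there is no restart, action $a$ leads from $(i-1,b)$ to $(i,\ b+\sigma_ia\bmod2)$, and the states $(k,b)$ stay put.

The restarts make the chain irreducible.

For $\omega\in\{0,1\}^k$, choose a parameter $\theta_\omega$ under which action $\omega_i$ has probability $1-\epsilon$ in both states $(i-1,b)$. Consider the stationary chain. With probability at least $(1-\epsilon)^{2k+1}$, the last restart occurred at least $k$ steps ago, led to $(0,0)$, and was followed by the actions $\omega_1,\dots,\omega_k$. The state $(k,\ \sigma^\intercal\omega\bmod2)$ therefore has stationary probability above $3/4$. It has probability above $1/2$ under the approximation.

It follows that
$$\sum_{b\in\{0,1\}}(-1)^b\sum_{m\in\mathcal M_{(k,b)}}\Phi_\sigma((k,b),m)\,\rho(\theta_\omega)^{x((k,b),m)}$$
has the strict sign $(-1)^{\sigma^\intercal\omega}$. As a matrix indexed by $(\sigma,\omega)$, it has rank at most $|\mathcal M_{(k,0)}|+|\mathcal M_{(k,1)}|$. Its sign matrix is a Hadamard matrix of order $2^k$, so Forster's theorem gives the claim. ∎

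## Appendix C. Proof of Theorem 5

We have $|X_t|\le B$, and hence $|H|\le B$ and $|\nabla J|\le B$. The claim is therefore immediate for $T<\tau$.

### C.1 Preliminaries

The total variation distance between two rows of $P_\theta^t$, or between a row and $p$, is at most $2^{-\lfloor t/\tau\rfloor}$. Let $\bar r(s)=\sum_a\pi(a|s,\theta)r(s,a)$. The series $\sum_{t\ge0}(P_\theta^t\bar r-J)$ converges and has oscillation at most $2\tau$. Adding a constant gives a function $V:\mathcal S\to[0,2\tau]$ with $V-P_\theta V=\bar r-J$.

Let $\mathcal G_t$ be the history up to and including $S_t$, but not $A_t$. Then
$$\delta_t=R_{t+1}-J+V(S_{t+1})-V(S_t)$$
satisfies $\mathbb E[\delta_t|\mathcal G_t]=0$. Squaring the identity $V(S_t)+\delta_t=V(S_{t+1})+R_{t+1}-J$ gives
$$\mathbb E[\delta_t^2]\le\mathbb E[V(S_{t+1})^2]-\mathbb E[V(S_t)^2]+4\tau+1.$$
Hence, for every $k\ge1$,
$$\sum_{t<k}\mathbb E[\delta_t^2]\le9\tau\max(k,\tau). \tag{10}$$

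For any table $f$ and any weights $\lambda_s\in[0,1]$, we also have
$$\Big|\sum_{s\in\mathcal C}\lambda_s\psi(s,f(s))\Big|\le B. \tag{11}$$
To see this, keep each entry $f(s)$ with probability $\lambda_s$ and otherwise redraw it from $\pi$. Scores have mean zero under $\pi$, so the sum in (11) is the expected total score of the resulting table.

### C.2 A Pathwise Decomposition

Define
$$U_t=\sum_{s\in\mathcal C}\big(V(s)-V(S_t)\big)\psi(s,F_{t-1}(s)).$$
By (11), $|U_t|\le4\tau B$. The tables $F_{t-1}$ and $F_t$ can differ only at $s=S_t$, where the coefficient vanishes. We may thus replace $F_{t-1}$ by $F_t$ in $U_t$. This gives $U_{t+1}-U_t=(V(S_t)-V(S_{t+1}))X_t$, and so
$$(R_{t+1}-J)X_t=\delta_tX_t+U_{t+1}-U_t. \tag{12}$$

All the terms of $X_t$ other than $\psi(S_t,A_t)$ are $\mathcal G_t$-measurable. Therefore
$$\mathbb E[\delta_tX_t|\mathcal G_t]=\mathbb E[\delta_t\psi(S_t,A_t)|\mathcal G_t]=:h(S_t)$$
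is a bounded function of the current state alone. Taking stationary expectations in (12) and using (5) shows that $h$ has stationary mean $\nabla J$.

Let $N_k=\sum_{t<k}(\delta_tX_t-h(S_t))$. This is a martingale, and (10) gives $\|N_k\|_2\le3B\sqrt{\tau\max(k,\tau)}$. Summing (12) yields
$$\sum_{t<k}\big((R_{t+1}-J)X_t-\nabla J\big)=\sum_{t<k}\big(h(S_t)-\nabla J\big)+N_k+U_k-U_0. \tag{13}$$

### C.3 Combining the Bounds

We first use (13) to control the sums of $h$ over short windows. For $k\le\tau$, the left-hand side has norm at most $2\tau B$. Hence, from every initial state,
$$\Big\|\sum_{t<k}\big(h(S_t)-\nabla J\big)\Big\|_2\le(2+3+8)\tau B=:\kappa. \tag{14}$$

Now let $T\ge\tau$. Split $\{0,\dots,T-1\}$ into at most $2T/\tau$ consecutive blocks of length $\tau$, the last one possibly shorter. Let $\Gamma_j$ be the sum of $h(S_t)-\nabla J$ over block $j$, for $j=0,1,\dots$

By (14), $\|\Gamma_j\|_2\le\kappa$. The function $s\mapsto\mathbb E[\Gamma_j|S_{j\tau}=s]$ is also bounded by $\kappa$, and it has mean zero under $p$. For $i<j$, conditioning on $\mathcal G_{(i+1)\tau}$ therefore gives
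$$\big|\mathbb E[\Gamma_i^\intercal\Gamma_j]\big|\le2\kappa^2\,2^{-(j-i-1)}.$$
Summing over all pairs,
$$\Big\|\sum_j\Gamma_j\Big\|_2\le3\kappa\sqrt{2T/\tau}\le56B\sqrt{\tau T}.$$

For $k=T$, the left-hand side of (13) thus has $L^2$ norm at most $(56+3+8)B\sqrt{\tau T}$. It differs from $T(H-\nabla J)$ by $T(\overline R-J)\overline X$, where $\overline X$ is the average of the $X_t$. Since
$$T(\overline R-J)=\sum_{t<T}\delta_t+V(S_0)-V(S_T),$$
this difference has $L^2$ norm at most $5B\sqrt{\tau T}$ by (10). The constants add up to $72$. ∎

## Appendix D. Proof of Proposition 7

The actions are $\pm1$, the policy is $\pi(a|s,\theta)\propto e^{a\theta/2}$, and the reward is $\mathbb 1[s=k]$. At $\theta=0$ we have $\psi(s,a)=a/2$, so $B=(k+1)/2\le k$.

Set $\omega(0)=12\ell$, $\omega(k)=\ell$, and $\omega(s)=1$ otherwise. For $0\le\gamma\le1/(2k)$, define model $\gamma$ as follows. Action $+1$ moves from $s<k$ to $s+1$ with probability $e^\gamma/(4\omega(s))$. Action $-1$ moves from $s>0$ to $s-1$ with probability $1/(4\omega(s))$. In all other cases the state does not change. Detailed balance gives $p(s|\theta)\propto\omega(s)e^{(\theta+\gamma)s}$, which proves part 1.

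*Separation of the gradients.* Write $J(\theta)=\varphi(\theta+\gamma)$. For $\eta\in[0,1/(2k)]$, we have $1\le e^{\eta s}\le2$, so $\sum_s\omega(s)e^{\eta s}\le16\ell$. Under the distribution proportional to $\omega(s)e^{\eta s}$, it follows that $\varphi(\eta)\ge1/16$, that $p(0)\ge3/4$, and that $\mu:=\mathbb E[S/k]\le1/4$. Using $\mathrm{Var}[S/k]\le\mu(1-\mu)$, we obtain
$$\varphi''(\eta)=\varphi(\eta)\big((k-\mathbb ES)^2-\mathrm{Var}\,S\big)\ge\frac{k^2}{16}(1-\mu)(1-2\mu)\ge\frac{3k^2}{128}.$$
The values of $J'(0)$ in models $0$ and $\gamma$ thus differ by at least $3k^2\gamma/128$.

*Mixing time.* At $\theta=0$, the stationary flow from $s+1$ to $s$ is at least $1/(128\ell)$. The mean passage time from $s+1$ to $s$ equals $p(\{s+1,\dots,k\})$ divided by this flow, so it is at most $32\ell$. The mean time to reach $0$ is then at most $32k\ell$ from any state.

The chain stays put with probability at least $1/2$, so two copies can be coupled monotonically. They have met by the time the upper one reaches $0$. Markov's inequality gives $\tau\le64k\ell$, which proves part 2.

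*Indistinguishability.* In model $0$, started from state $0$, we have $\mathbb P[S_t=s]\le p(s)/p(0)=\omega(s)/(12\ell)$. The two models differ only when action $+1$ is taken in a state $s<k$. Let $b=1/(4\omega(s))$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one step from $s$ contributes at most
$$\frac12\cdot\frac{b^2(e^\gamma-1)^2}{e^\gamma b(1-e^\gamma b)}\le\frac{\gamma^2}{\omega(s)}.$$
The divergence between the two laws of the trajectory is therefore at most $Tk\gamma^2/(12\ell)$.

Choose $\gamma=\sqrt{\ell/(kT)}$, which is at most $1/(2k)$ because $T\ge64k\ell$. By Pinsker's inequality, the two laws are at total variation distance less than $1/2$. Their gradients differ by at least $\Delta=(3/1024)\,k\sqrt{\bar\tau/T}$. In one of the two models, any estimator thus errs by at least $\Delta/2$ with probability at least $1/4$. Its root-mean-square error is at least $\Delta/4\ge B\sqrt{\bar\tau/T}/1400$. ∎
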